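# Approximate Equilibria for Forward Contracting Under Uncertainty: A Sharp Bound for Uncapacitated Cournot Markets

Claude

*Autonomous unpublished manuscript*

We study the game in which risk-neutral firms take forward positions and then compete in an uncertain Cournot spot market. Demand is affine, costs are convex and quadratic, outputs are nonnegative, and there are no capacity limits. A pure equilibrium need not exist.

For any number of firms and any joint distribution of demand and costs that meets a moment condition, we prove that some pure profile gives every firm at least $\rho^*=0.94905\ldots$ times its best-response profit. No larger constant holds for all numbers of firms. With finitely many scenarios, every nonnegative stationary profile gives each firm at least $4/5$ of its best-response profit.

We also determine the complexity of attaining the bound for constant marginal costs, unit demand slope, and finitely many scenarios. For each fixed rational $\rho\in[0.9,\rho^*]$, finding a profile with guarantee $\rho$, up to an inverse-polynomial additive error, is PPAD-complete. When the number of firms and the error are fixed, the effort is linear in the number of scenarios.

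*Subject classifications:* Nash equilibrium; forward markets; equilibrium problems with equilibrium constraints; computational complexity.

## 1. Introduction

Most electricity is sold before it is produced. Allaz (1992) and Allaz and Vila (1993) showed that such sales have a strategic role, because a firm that has sold forward competes harder in the spot market. Their two-stage game underlies many studies of market design (e.g., Yao et al. 2008). Once outputs must be nonnegative, each firm solves a nonconvex problem with complementarity constraints. Games of this type can fail to have pure equilibria (Pang and Fukushima 2005).

Shanbhag et al. (2011) asked whether equilibria of the stochastic forward game exist and whether they can be computed efficiently. They answered both questions for a modified game, in which a conjectured forward price function constrains the positions. They compared the two games numerically and left the theory of that comparison open. The present paper treats both questions for the unmodified two-node game. We measure a profile by the fraction of its best-response profit that each firm earns.

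Earlier existence results need more structure. Su (2007) proved existence for the deterministic game with heterogeneous marginal costs, and Zhang et al. (2010) gave sufficient conditions under demand uncertainty. Sherali (1984) and DeMiguel and Xu (2009) studied leaders who commit to quantities. Their argument rests on the convexity of the followers' response, which we also use. Kulkarni and Shanbhag (2015) assume a quasi-potential, while Cui and Shanbhag (2023) assume that each leader's problem is convex. Murphy and Smeers (2010) and Cai et al. (2020) describe existence failures caused by capacities. General-purpose algorithms aim at stationary points (Hu and Ralph 2007, Leyffer and Munson 2010, Hori et al. 2023).

Convexification is a classical route to approximate equilibria (Starr 1969). It gives additive bounds in large aggregative games (Liu et al. 2020), whereas our bound is multiplicative and does not require firms to be small. Harks et al. (2021) found a sharp multiplicative constant for a different multi-leader game. On the computational side, Hajiaghayi and Mahdavi (2026) proved PPAD-hardness for one-stage network Cournot games with polynomial demand of degree at least four. Like them, we amplify signals along chains of firms. Our demand is affine, however, and our chains must work when every firm may forgo 10% of its profit.

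Our contributions are as follows. All concern affine demand without generation or transmission limits.

1. With random demand and random convex quadratic costs satisfying a moment condition, the $n$-firm game has a pure profile with guarantee $\rho_n$ (Theorem 5). Here $\rho_2\approx0.990$, $\rho_6\approx0.967$, and $\rho_n$ decreases to $\rho^*$. With finitely many scenarios, nonnegative stationary profiles have guarantee $4/5$ (Proposition 6).

2. The constant $\rho^*$ is the best one that holds for all $n$, even with constant marginal costs and finitely many scenarios (Theorem 12).

3. In that same class, attaining a fixed rational guarantee between $0.9$ and $\rho^*$, up to an inverse-polynomial error, is PPAD-complete (Theorem 13). Unless PPAD has polynomial-time algorithms, no polynomially solvable surrogate game can therefore always deliver a 90% guarantee.

Section 2 presents the model and §3 proves existence. Section 4 establishes sharpness, §5 treats computation, and §6 concludes.

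## 2. The Spot-Forward Game

There are $n\geq2$ firms. Table 1 lists the notation. The coefficients $a,b,c_i,d_i$ depend on the scenario $\omega$ and may be correlated in any way. We usually suppress $\omega$.

**Table 1.** Variables and parameters.

| Symbol | Meaning |
|---|---|
| $f_i\in\mathbb R$ | Forward position of firm $i$, chosen before $\omega$ is known |
| $g_i\ge0$ | Output of firm $i$ |
| $p=a-b\sum_jg_j$ | Spot price, with $b>0$ |
| $c_ig_i+\frac12d_ig_i^2$ | Cost of firm $i$, with $d_i\ge0$ |
| $c_i=+\infty$ | Firm $i$ is unavailable; its output and profit are zero |
| $K$ | Number of scenarios, when finite |

Throughout, we assume the moment condition
$$\mathbb E\,b<\infty,\qquad \mathbb E\big[((a-c_i)^+)^2/b\big]<\infty\quad\text{for all } i.$$

### 2.1. The Spot Market

Having observed $f$ and $\omega$, firm $i$ maximizes $p(g_i-f_i)-c_ig_i-\frac12d_ig_i^2$. The equilibrium conditions are
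$$g_i=\frac{(p-c_i+bf_i)^+}{b+d_i},\qquad p+b\sum_jg_j=a. \tag{1}$$
They have a unique solution, because each $g_j$ is nondecreasing in $p$.

Arbitrage equates the forward price with the expected spot price. The expected profit of firm $i$ is therefore $U_i(f)=\mathbb E\,\pi_i(f)$, where
$$\pi_i=(p-c_i)g_i-\tfrac12d_ig_i^2\ \le\ (a-c_i-bg_i)g_i\ \le\ \frac{((a-c_i)^+)^2}{4b}. \tag{2}$$

### 2.2. Approximate Nash-Stackelberg Equilibria

**Definition 1 (Approximate Equilibrium).** Let $0<\rho\le1$ and $\epsilon\ge0$. A profile $f$ is a *$(\rho,\epsilon)$-equilibrium* if
$$U_i(f)\ge\rho\,U_i(t,f_{-i})-\epsilon\quad\text{for all } i \text{ and all } t\in\mathbb R.$$
When $\epsilon=0$, we call it a *$\rho$-equilibrium*.

Deviations are global, and the spot market responds to them. Thus a 1-equilibrium is a pure subgame-perfect equilibrium.

The conjectured game of Shanbhag et al. (2011) imposes $a^f-\sum_if_i=\mathbb E\,p$ for a given intercept $a^f$. This constraint alone gives no guarantee. Take two costless firms, $a=5$, $b=1$, and $a^f=3$. The true equilibrium $(1,1)$ satisfies the constraint, but so does $(3,-1)$. There firm 2 earns nothing, although $f_2=0$ would earn $4/9$.

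### 2.3. The Shape of Scenario Profits

For a function $S:\mathbb R\to\mathbb R$, define
$$\psi_S(t)=\max\{S(t),-t\}^2-t^2 .$$

**Lemma 2.** *Fix $f_{-i}$ and a scenario in which firm $i$ is available. There is a concave piecewise-linear function $S$, with slopes in $[0,\frac{n-1}{n+1}]$, such that*
$$\pi_i(t,f_{-i})=\gamma\,\psi_S(t),\qquad \gamma=\frac{b^2}{2(2b+d_i)}.$$

*Proof.* Let $P(q)$ be the price when firm $i$ supplies $q\in\mathbb R$ and its rivals respond:
$$P+\sum_{j\ne i}\frac{b}{b+d_j}(P-c_j+bf_j)^+=a-bq .$$
The left side is convex in $P$ with slopes in $[1,n]$. Hence $P$ is concave with slopes in $[-b,-b/n]$.

The map $q\mapsto[(b+d_i)q+c_i-P(q)]/b$ is then convex and increasing. Its inverse $q(t)$ is concave, and (1) gives $g_i=q(t)^+$. The function $y(t)=(2b+d_i)q(t)/b$ has slopes between $1$ and
$$\frac{2b+d_i}{b+d_i+b/n}\le\frac{2n}{n+1}.$$
When $g_i>0$, (1) gives $\pi_i=(b+d_i/2)g_i^2-btg_i=\gamma(y^2-2ty)$. Take $S(t)=y(t)-t$. □

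Below, $S$ is always concave and piecewise linear with slopes in $[0,1]$, and $\psi=\psi_S$. The *entry point* $e$ is the unique solution of $S(e)=-e$. We have $\psi=0$ to the left of $e$ and $\psi=S^2-t^2$ to its right.

**Lemma 3.**

*(a) $\psi(0)\ge0$, and $\psi(t)\le\psi(0)$ for $t\le0$.*

*(b) $\psi(t)/t$ is nonincreasing on $(0,\infty)$.*

*(c) If $e\ge0$, then $\psi\le0$ everywhere.*

*Proof.* (a) Clearly $\psi(0)\ge0$. For $e<t<0$ we have $S>0$, so $\psi'=2SS'-2t\ge0$.

(b) For $t>\max\{e,0\}$, the derivative of $\psi(t)/t$ is $-(S/t-S')^2-(1-S'^2)\le0$.

(c) For $t\ge e$ we have $-t\le S(t)\le t-2e\le t$. □

By (a), best-response profits are nonnegative. A $(\rho,\epsilon)$-equilibrium therefore remains one when $\rho$ is lowered.

## 3. Existence of Approximate Equilibria

The function $\psi$ has a convex kink wherever $S$ has a kink with $-t<S(t)<0$. At such a point, a heavily contracted firm sells below cost and drives a rival out. Consequently, the set of best responses need not be an interval. We show that any point between two best responses becomes nearly optimal once it is scaled down slightly.

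### 3.1. A Discounted Concavity Inequality

For $0<\kappa\le1$, let
$$\delta(\kappa)=\max_{0\le\varphi\le\pi/2}\frac{\big[\big(\sin\varphi-(1-\cos\varphi)/\kappa\big)^+\big]^2}{2(1+\sin\varphi)},\qquad \rho_n=1-\delta\Big(\frac{n-1}{n+1}\Big).$$
The numbers $\rho_n$ decrease to
$$\rho^*=1-\delta(1)=1-\max_{0\le\varphi\le\pi/2}\frac{(1-\sin\varphi)(1-\cos\varphi)}{1+\sin\varphi}=0.94905\ldots \tag{3}$$
The maximum in (3) occurs where $\tan(\varphi/2)$ is the real root of $2x^3+x^2+2x=1$.

**Proposition 4.** *Suppose the slopes of $S$ lie in $[0,\kappa]$ and $0<\rho\le1-\delta(\kappa)$. Let $0\le x\le z$, $\lambda\in[0,1]$, and $m=\lambda x+(1-\lambda)z$. Then*
$$\psi(\rho m)\ \ge\ \rho\,\big[\lambda\psi(x)+(1-\lambda)\psi(z)\big]. \tag{4}$$

*Proof.* The case $m=0$ follows from $\psi(0)\ge0$. Otherwise put $f=\rho m>0$. If $f\le x$, Lemma 3(b) bounds the bracket by $m\psi(f)/f$, which proves (4). So assume $x<f<z$.

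Suppose $x<e$, so that $\psi\le0$ by Lemma 3(c). If $f\le e$, then $\psi(f)=0$ and (4) holds. If $f>e$, moving $x$ to $e$ with $m$ fixed does not lower the bracket. We may thus assume $x\ge e$.

Write $s=S(f)$, $s_1=S(x)$, $\alpha=f-x$, and $u=z-x$. Let $\mu=(s-s_1)/\alpha\le\kappa$. Then $S(z)=s+\nu(z-f)$ for some $\nu\in[0,\mu]$. Since $\psi(z)$ is convex in $\nu$, we may assume that $S$ has slope $\mu$ to the left of $f$ and slope $\nu\in\{0,\mu\}$ to its right.

Let $L$ be the affine function that agrees with $\psi$ at $x$ and $z$. Lemma 3(a,b) gives $L(0)\ge0$. The right side of (4) is $\rho L(m)=L(f)-(1-\rho)L(0)$, so it suffices to prove
$$L(f)-\psi(f)\le\delta(\kappa)L(0). \tag{5}$$
If $\nu=\mu$, then $\psi$ is concave on $[x,z]$ and (5) holds.

If $\nu=0$, put $k=(s_1^2-s^2)/u$. Direct calculation gives
$$L(f)-\psi(f)=(u-\alpha)(k-\alpha),\qquad L(0)=s_1^2+x^2+x(u+k).$$
Only the case $k>\alpha$ remains. Here $|s_1|>|s|$ and $-x\le s_1\le s$, so $s_1=-r$ with $0<r\le x$. Write $|s|=r\cos\varphi$ with $\varphi\in[0,\pi/2]$. Then
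$$\sqrt{uk}=r\sin\varphi,\qquad \frac{r(1-\cos\varphi)}{\kappa}\le\frac{s-s_1}{\kappa}\le\alpha<\sqrt{uk}.$$
Using $u+k\ge2\sqrt{uk}$, we obtain
$$(u-\alpha)(k-\alpha)\le(\sqrt{uk}-\alpha)^2\le r^2\Big(\sin\varphi-\frac{1-\cos\varphi}{\kappa}\Big)^2$$
and $L(0)\ge2r^2(1+\sin\varphi)$. These two bounds give (5). □

Inequality (4) is linear in $\psi$ and holds whatever the sign of $\psi$. It therefore survives averaging over profitable and unprofitable scenarios.

### 3.2. The Existence Theorem

**Theorem 5 (Existence).** *Every game of §2 has a $\rho_n$-equilibrium with nonnegative positions. In particular, it has a $\rho^*$-equilibrium.*

*Proof.* A firm that is almost surely unavailable has zero payoff and may be fixed at $0$. For the other firms, we claim that there is a $B>0$ such that
$$f_i=\max_jf_j\ge B\quad\Longrightarrow\quad U_i(f)<-1. \tag{6}$$
Let $f_i$ be the largest position, and fix a scenario in which $i$ is available. By (1), the quantity $\xi=p+bf_i$ satisfies
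$$\xi+n\big(\xi-\min_jc_j\big)^+\ge a+bf_i .$$
Hence $g_i=(\xi-c_i)^+/(b+d_i)\to\infty$ as $f_i\to\infty$, uniformly in the smaller positions. By (2), $\pi_i\to-\infty$ uniformly, and $\pi_i$ has an integrable upper bound. Fatou's lemma gives (6).

On $[0,B]^n$, Lemma 2 gives $\pi_i\ge-bB^2/4$. Together with (2), this makes $U_i$ continuous by dominated convergence. Let $\mathcal B_i(f_{-i})$ be the set of maximizers of $U_i(\cdot,f_{-i})$ on $[0,B]$. By Kakutani's theorem, there is a profile with
$$f_i\in\rho_n\operatorname{conv}\mathcal B_i(f_{-i})\quad\text{for all } i.$$
Thus $f_i=\rho_n(\lambda x+(1-\lambda)z)$ for two maximizers $x\le z$. Apply Lemma 2 and Proposition 4 in each scenario and take expectations. This gives
$$U_i(f)\ge\rho_n\max_{0\le t\le B}U_i(t,f_{-i}).$$
By Lemma 3(a) and (6), deviations outside $[0,B]$ do no better than $t=0$. □

### 3.3. Stationary Profiles

Suppose there are finitely many scenarios. Call $f\ge0$ *stationary* if, for each $i$, there are numbers $h_i^\omega$ with $\mathbb E\,h_i^\omega=0$, each lying between the one-sided derivatives of $\pi_i^\omega(\cdot,f_{-i})$ at $f_i$. This includes all nonnegative local Nash equilibria and all nonnegative Clarke stationary profiles. The next result gives a global certificate to any method that finds such a point.

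**Proposition 6.** *With finitely many scenarios, every stationary profile $f\ge0$ is a $4/5$-equilibrium.*

*Proof.* Write $f$ for $f_i$, and let $T$ be a one-sided tangent line to $\psi$ at $f$. We claim that
$$\psi(t)\le T(t)+\tfrac14T(0)\quad\text{for } t\ge0. \tag{7}$$
If the tangent is taken on the flat part to the left of $e$, then $T=0$ and Lemma 3(c) applies.

Otherwise, let $s=S(f)\ge-f$, and let $\sigma$ be the corresponding one-sided slope of $S$. With $r=\max\{S(t),-t\}$ and $u=|t-f|$,
$$T(0)=s^2+f^2-2sf\sigma\ge0,\qquad \Delta:=\psi(t)-T(t)=r^2-s^2-2s\sigma(t-f)-u^2 .$$
There are three cases.

1. If $S(t)\ge0$, then $0\le r\le s+\sigma(t-f)$, so $\Delta\le0$.

2. If $S(t)<0$ and $t\ge f$, then $s\le r\le0$, so $\Delta\le2|s|\sigma u-u^2\le s^2\sigma^2$. Also $T(0)\ge2s^2(1+\sigma)\ge4s^2\sigma^2$.

3. If $S(t)<0$ and $t<f$, then $|r|\le\min\{u-s,\,f-u\}$. For $s\ge0$, this gives $\Delta\le-2su(1-\sigma)\le0$. For $s<0$, it gives
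$$\Delta\le\min\{2|s|u,\ f^2-s^2-2fu\}\le|s|(f-|s|)\le f^2/4\le T(0)/4 .$$

This proves (7), which extends to convex combinations of the two tangents. By stationarity, these combinations can be chosen so that $\mathbb E[\gamma T]$ is the constant $U_i(f)$. Hence $U_i(t,f_{-i})\le\frac54U_i(f)$ for $t\ge0$. Lemma 3(a) covers $t<0$. □

## 4. Sharpness of the Bound

Call a game *basic* if it has finitely many scenarios, $b=1$, and all $d_i=0$. We give scenarios positive weights in place of probabilities. Normalizing the weights only rescales $\epsilon$.

To prove sharpness, we must force one firm to stand where (4) is tight. We do so with a feedback loop made of other firms. The main difficulty is that those firms optimize only approximately.

### 4.1. An Auxiliary Game

**Definition 7 (Auxiliary Game).** Each of finitely many firms chooses $f_i\ge0$. Its payoff is a positively weighted sum over the markets to which it belongs. Markets are of three kinds.

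- In a *Cournot market*, member $i$ has an intercept $A_i\ge0$ and receives $f_i(A_i-\ell)$. The *level* $\ell$ is the sum of the members' positions.
- In a *wall* of depth $M\in\mathbb N$, member $i$ supplies $q_i=(f_i-\ell/M)^+$ and receives $-\ell q_i$. The *level* $\ell$ solves $\ell=\sum_jq_j$.
- A *valley* with parameters $a\in(0,1)$ and $M\in\mathbb N$ has one member. It receives the profit $v_M(f_i)\le0$ of a firm with marginal cost 1, in a basic scenario with intercept $a$ and $M$ rivals whose costs and positions are zero.

Every firm belongs to at least one Cournot market. Approximate equilibria are defined as before, with deviations $t\ge0$.

Position zero earns zero. The level of a wall is nondecreasing and 1-Lipschitz in each position.

**Lemma 8.** *For each auxiliary game there is an $R$ with the following property. For every $\epsilon\in(0,1]$ there is a basic game, with additional firms, such that for $\rho\in[0.9,1]$ each of its $(\rho,\epsilon/2)$-equilibria $f$ yields a $(\rho,\epsilon)$-equilibrium $(f_i^+)$ of the auxiliary game, with positions in $[0,R]$.*

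*Suppose a family of auxiliary games takes its parameters from a fixed finite set of rationals, has bounded market sizes, and has boundedly many markets per firm. Then $R$ is uniform over the family. For fixed $\epsilon$, the construction takes polynomial time and has polynomially bounded data.*

*Proof.* Add $D$ *fringe* firms, where $D$ is large, and let $\eta=D^{-2}$. A constant $H\ge2$ is chosen below. Firms not named in a scenario are unavailable in it.

- A wall of depth $M$ and weight $w$ becomes a scenario of weight $wM$ with $a=(M-1)H$. Its members have cost $0$, and $M-1$ fringe firms have cost $-H$.
- A Cournot market is treated in the same way with $M=D$, except that member $i$ has cost $-A_i/D$.
- A valley becomes its defining scenario, with fringe firms as the rivals.
- Each fringe firm is a monopolist in one further scenario, with $a-c=\eta$.

Negative costs are harmless, since adding a constant to $a$ and to all costs in a scenario changes no profit.

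In its monopoly scenario, a fringe firm with position $t\ge-\eta$ earns $(\eta^2-t^2)/4$, and otherwise it earns zero. Choose the weight $W$ of that scenario so that $0.9W\eta^2/4$ exceeds, by more than 1, the bound (2) on all its other weighted profits. Comparison with position zero shows that every fringe position lies in $(-\eta,\eta)$ at a $(\rho,\epsilon/2)$-equilibrium.

Let $Q$ be the members' output in a wall or Cournot scenario. Market clearing gives $p\le-Q/M+\eta$. It also gives $|p+Q/M|\le\eta$ when the whole fringe of that scenario produces, which is the case if $Q/M\le H-1$.

A member's weighted profit is thus at most $wg_i(A_i+1-g_i)$, with $A_i=0$ for a wall. Its total profit is at least $-1$. Hence its output in each Cournot scenario is at most some $R_0$ that depends only on the auxiliary weights and intercepts. For large $D$, the price in those scenarios is at least $-1$, so (1) gives $f_i\le R_0+1$. Choose $R\ge R_0+1$ so large that positions above $R$ have negative auxiliary payoff, and set $H=R+2$.

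Now take any profile with fringe positions in $(-\eta,\eta)$ and all other positions at most $R$. In a wall or Cournot scenario, either $Q=0$ or some member produces. In both cases $p\ge-R-1$, so the whole fringe produces.

In a Cournot scenario, it follows that $g_i=f_i^+ +O(1/D)$, and the weighted profit is $wg_i(A_i-Q+O(1/D))$. In a wall or valley, moving the fringe positions to zero changes profits by $O(\eta)$, after which negative and zero positions are equivalent. For large $D$, the true and auxiliary payoffs therefore differ by at most $\epsilon/4$. This proves the first assertion.

Under the stated bounds, $R$, $H$, and $D$ are constants, and $W$ is linear in the number of markets. □

### 4.2. Amplifying Signals

Throughout this subsection, we consider a $0.9$-equilibrium of an auxiliary game. All payoffs are then nonnegative.

A *swarm* is a set of $N$ firms with the same markets and intercepts. Its *sources* are Cournot markets in which it has a common intercept $A>0$. Its remaining markets, called *loads*, are walls or Cournot markets in which its intercept is $0$. Writing $w$ and $\ell$ for the weight and level of each market, define the *margin* and the *load price* by
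$$\mu=\sum_{\text{sources}}w(A-\ell),\qquad \Lambda=\sum_{\text{loads}}w\ell .$$
Let $Y$ be the swarm's total position and $V$ the total weight of its markets. A large swarm behaves competitively, even though its members optimize only approximately.

**Lemma 9.**

*(a) If $\mu<0$, then $Y=0$. In particular, $Y\le A$.*

*(b) $\mu\le\Lambda+3VA/\sqrt N$.*

*Proof.* Member $j$ earns at most $f_j\mu$, which proves (a).

For (b), suppose $\mu>\Lambda$. The member with the smallest position earns at most $\mu Y/N\le VA^2/N$. By switching to $t$, it raises each level by at most $t$ and earns at least $t(\mu-\Lambda-Vt)$. Hence $0.9(\mu-\Lambda)^2/(4V)\le VA^2/N$. □

An *$(s,F)$-inverter* connects an input swarm with total $X$ to an output swarm with total $Y$. Fix $M\ge\max\{10^6,100N\}$. The inverter has $G=20{,}000$ groups, each consisting of $3M$ new firms called *watchers*. Its markets are as follows.

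- One wall, of depth $M$ and weight $F/s$, contains the input swarm and all watchers.
- For each group there is a Cournot market of weight $F/(1000s)$. It contains the group, with intercept $2.6s$, and the output swarm, with intercept $2.5999s$. These markets are the sources of the output swarm.

A watcher wants to expand until it reaches the wall, and a larger input moves the wall outward. The watchers then crowd out the output swarm. The next lemma shows that the device amplifies both the signal and the load it can drive.

**Lemma 10.**

*(a) If $X\ge s$, then $Y=0$.*

*(b) If $X\le s$, the wall adds at most $1.01F$ to the load price of the input swarm.*

*(c) If $X=0$ and $Y\le1.25s$, the margin of the output swarm exceeds $1.29F$.*

*Proof.* By scaling, take $s=F=1$, and put $w=10^{-3}$. Let $\ell$ be the level of the wall and $Q$ the watchers' total supply to it. Let $Z_h$ be the total position of group $h$, and put
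$$m_h=2.6-Z_h-Y,\qquad \tau=\sum_hwm_h .$$
A watcher in group $h$ earns $wm_hf_i-\ell q_i$. If $m_h<0$, then $Z_h=0$ and $Y>2.6$, contrary to Lemma 9(a). Hence $0\le m_h\le2.6$. The margin of the output swarm is $\sum_hw(m_h-10^{-4})=\tau-0.002$.

We first show that
$$\ell\ge0.99\quad\Longrightarrow\quad m_h<10^{-4}\ \text{ for all } h. \tag{8}$$
Suppose instead that $m_h\ge10^{-4}$, and put $t=0.99/M$. A watcher in group $h$ with $q_i>0$ has $f_i>t$. One with $q_i=0$ can switch to $t$, still supply nothing, and earn at least $wt(m_h-t)\ge0.99wtm_h$. It therefore has $f_i\ge0.9\cdot0.99\,t$. Summing gives $Z_h>2.64$, which contradicts $m_h\ge0$.

(a) We have $\ell\ge X-N\ell/M$, so $\ell\ge1/1.01>0.99$. By (8), the output margin is negative, and Lemma 9(a) applies.

(b) We may assume $\ell\ge0.99$. Summing the watchers' nonnegative payoffs and using (8) gives
$$\ell Q\le\sum_hwm_hZ_h\le20\cdot10^{-4}\cdot2.6 .$$
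Hence $Q\le0.01$ and $\ell\le X+Q\le1.01$.

(c) Here $\ell=Q$. Consider a watcher with $q_i>0$, so that $f_i=\ell/M+q_i$. Without it, the level of the wall would be at least $\ell-q_i$. By switching to $t=(\ell-q_i)/M\le f_i$, it therefore supplies nothing and earns at least $wm_ht$. Its equilibrium inequality gives
$$\ell q_i\le wm_h(f_i-0.9t)\le wm_h(0.1\,\ell/M+2q_i).$$
Summing over these watchers gives $\ell Q\le0.3\ell\tau+5.2wQ$. Thus $\ell\le0.3\tau+0.0052$.

Suppose $\tau\le1.3$. Then $\ell\le0.4$, and the average $\bar Z$ of the $Z_h$ is at most $3\ell+\ell/G\le1.21$. Consequently,
$$Y=2.6-\bar Z-\tau/20\ge1.325,$$
contrary to hypothesis. So $\tau>1.3$, and the margin exceeds $1.29$. □

**Lemma 11 (Comparators).** *Fix $0<\theta_1<\theta_2$ and $w,\bar s,\bar F>0$. Let a set of input firms have total position $X$. One can attach finitely many firms and markets, including an output swarm with total $Y$, so that the following hold in every $0.9$-equilibrium.*

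*(a) The inputs join just one new market. It is a Cournot market of weight $w$, in which their intercept is $0$ and the other members' total position is at most $\theta_2$.*

*(b) $Y\le2.6\bar s$.*

*(c) Suppose the output's load price is at most $\bar F$ whenever $Y\le\bar s$. Then $X\le\theta_1$ implies $Y=0$, and $X\ge\theta_2$ implies $Y\ge\bar s$.*

*There is also a decreasing version, with the two conclusions in (c) exchanged. The size of the construction depends only on the five parameters and on a bound for the total weight of the output's loads.*

*Proof.* Place a *probe* swarm in the new market, with intercept $\theta_2$ and total $Y_0$. Put
$$s_1=\min\{\bar s,(\theta_2-\theta_1)/2\},\qquad F_1=\min\{\bar F,ws_1/2\}.$$
Choose nondecreasing sequences $s_1,\dots,s_J=\bar s$ and $F_1,\dots,F_J=\bar F$ with successive ratios at most $1.25$. Attach a chain of $(s_j,F_j)$-inverters to the probe, with outputs $Y_1,\dots,Y_J=Y$. Take $N$ so large that the error term in Lemma 9(b) is below $0.02F_1$ for all these swarms. Parts (a) and (b) follow from Lemma 9(a).

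If $X\ge\theta_2$, then $Y_0=0$ by Lemma 9(a). If $X\le\theta_1$, then $Y_0\ge s_1$. Otherwise, the probe's margin would exceed $ws_1\ge2F_1$, while its load price is at most $1.01F_1$ by Lemma 10(b). This would contradict Lemma 9(b).

Put $s_{J+1}=\bar s$. If $Y_{j-1}\ge s_j$, then $Y_j=0$ by Lemma 10(a). If $Y_{j-1}=0$, then $Y_j\ge s_{j+1}$. Otherwise, the margin of swarm $j$ would exceed $1.29F_j$ by Lemma 10(c), while its load price is at most $1.01\cdot1.25F_j<1.27F_j$. This again contradicts Lemma 9(b).

An odd $J$ gives the increasing comparator, and an even $J$ gives the decreasing one. □

### 4.3. A Game That Attains the Bound

**Theorem 12 (Sharpness).** *For every $\rho\in(\rho^*,1]$, there is a basic game with no $\rho$-equilibrium.*

*Proof.* Let $\varphi$ attain the maximum in (3). Put $t=2-\cos\varphi\approx1.248$ and $z=1+\sin\varphi\approx1.659$. In a valley with $a=t-1$, the residual price at output $q$ is $\min\{a-q,(a-q)/(M+1)\}$. As $M\to\infty$, the payoff $v_M$ therefore converges, uniformly on bounded sets, to
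$$v(x)=\begin{cases}0,&0\le x\le1,\\ 1-x,&1\le x\le t,\\ (\cos^2\varphi-x^2)/4,&x\ge t.\end{cases}$$
The line $L(x)=z(1-x)/2$ agrees with $v$ at $1$ and $z$. Moreover,
$$L(t)-v(t)=\tfrac12(1-\cos\varphi)(1-\sin\varphi)=\delta(1)L(0).$$
Hence
$$v(t)=\rho^*L(t/\rho^*),\qquad 1<t/\rho^*<z. \tag{9}$$

For a large integer $k$, build an auxiliary game around one *target* firm. The target belongs to this valley, with $M=k$ and weight 1. It is the input of an increasing comparator with
$$\theta_1=t-1/k,\quad\theta_2=t+1/k,\quad w=1/k,\quad\bar s=k,\quad\bar F=20 .$$
It also shares a Cournot market of weight $10/k$ with the comparator's output swarm. There the target has intercept $k$ and the swarm has intercept $0$.

Consider a $\rho$-equilibrium in which the target has position $x$. Its payoff is nonnegative, so $x\le k$, and the load condition in Lemma 11(c) holds. At bounded positions $x'$, its payoff is
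$$v_k(x')+\tau x'+O(1/k),\qquad \tau=10(1-Y/k)\in[-16,10].$$
If $x\ge\theta_2$, then $Y\ge k$ and its payoff is negative, which is impossible. If $x\le\theta_1$, then $\tau=10$ and it earns at most $12.5$. Position $3$ would earn at least $30-9/4-O(1/k)$, so this too is impossible for large $k$. Hence $|x-t|<1/k$.

Suppose $\rho$-equilibria exist for infinitely many $k$. Along a subsequence, $\tau$ converges, and its limit satisfies
$$v(t)+\tau t\ge\rho\,\big(v(x')+\tau x'\big)\quad\text{for all } x'\ge0 .$$
Taking $x'=0$ shows that $\tau>0$. Let $\Pi=\max\{\tau,\,v(z)+\tau z\}>0$. Taking $x'=1$ and $x'=z$, and using (9), we obtain
$$\rho\,\Pi\le v(t)+\tau t=\rho^*\big(L(t/\rho^*)+\tau t/\rho^*\big)\le\rho^*\Pi .$$
This contradicts $\rho>\rho^*$.

Some auxiliary game therefore has no $\rho$-equilibrium. By compactness, for small $\epsilon$ it has no $(\rho,\epsilon)$-equilibrium with positions in $[0,R]$. Lemma 8 completes the proof. □

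## 5. Computing Approximate Equilibria

Fix a rational $\rho\in(0,\rho^*]$. An instance of $\mathrm{FORWARD}(\rho)$ consists of a basic game with rational data and an integer $1/\epsilon$ given in unary. The weights are probabilities, and units are chosen so that $a$ and all finite costs lie in $[-1,1]$. The task is to find a $(\rho,\epsilon)$-equilibrium.

We use two published results. First, finding an approximate fixed point of a self-map of a box is in PPAD when the map is computable in polynomial time and has a polynomially bounded Lipschitz constant (Papadimitriou 1994, Etessami and Yannakakis 2010).

The second concerns Pure-Circuit. This problem asks for values in $\{0,1,\bot\}$ at the nodes of a possibly cyclic circuit, subject to the following gates.

- A NOT gate has one input and a NOR gate has two. Each must output 1 if all its inputs are 0, and must output 0 if some input is 1.
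- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

Pure-Circuit is PPAD-complete even when each node is the output of exactly one gate and the input of exactly one gate (Deligkas et al. 2022, Corollary 2.3).

**Theorem 13.** *Fix a rational $\rho\in(0,\rho^*]$.*

*(a) $\mathrm{FORWARD}(\rho)$ is in PPAD. For fixed $n$ and $\epsilon$, it can be solved in $O(K)$ arithmetic operations.*

*(b) If $\rho\ge0.9$, then $\mathrm{FORWARD}(\rho)$ is PPAD-complete.*

*Proof.* (a) In Lemma 2 we now have $S(0)\le a-c_i\le2$. Put $\kappa=(n-1)/(n+1)$. For $t\ge\max\{n,e\}$,
$$\psi'(t)\le2\kappa(2+\kappa t)-2t\le0 .$$
Thus only deviations in $[0,n]$ matter. On $[0,n]^n$, each $U_i$ is $O(n)$-Lipschitz in the maximum norm. It can be evaluated in $O(Kn\log n)$ operations by solving (1) in each scenario.

Choose a grid $\mathcal T\subset[0,n]$ of $O(n^2/\epsilon)$ points that always contains an $\epsilon/4$-best response. Define
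$$\lambda_{it}(f)=\Big(U_i(t,f_{-i})-\max_{t'\in\mathcal T}U_i(t',f_{-i})+\frac\epsilon4\Big)^+,\qquad \Phi_i(f)=\rho\,\frac{\sum_{t\in\mathcal T}t\,\lambda_{it}(f)}{\sum_{t\in\mathcal T}\lambda_{it}(f)} .$$
The denominator is at least $\epsilon/4$. Hence $\Phi$ is a self-map of $[0,n]^n$ whose Lipschitz constant is polynomial in $n$ and $1/\epsilon$.

The point $\Phi_i(f)/\rho$ lies between two $\epsilon/2$-best responses. By Proposition 4,
$$U_i(\Phi_i(f),f_{-i})\ge\rho\max_tU_i(t,f_{-i})-\epsilon/2 .$$
So for a suitable constant $C$, any $f$ with $\|\Phi(f)-f\|_\infty\le\epsilon/(Cn)$ solves the problem. This proves membership. By Brouwer's theorem, such a point also lies on a grid whose size depends only on $n$ and $\epsilon$. Searching that grid takes $O(K)$ operations.

(b) Given a circuit, represent each node by the output swarm of a comparator with $\bar s=\bar F=1$ and $w=1/20$. Decode its total position as 0 if it is below $1/8$, as 1 if it is above $7/8$, and as $\bot$ otherwise.

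For a NOT or NOR gate, use a decreasing comparator with thresholds $(1/4,3/4)$, applied to the union of the input swarms. For a PURIFY gate, use two increasing comparators with thresholds $(1/4,1/2)$ and $(1/2,3/4)$.

Each node feeds at most two comparators. By Lemma 11(a,b), each input market has level at most $2\cdot2.6+1$. The load price of every node is therefore below 1, and Lemma 11(c) applies.

We next allow an additive error. There is an $\epsilon_0>0$, independent of the circuit, such that every $(0.9,\epsilon_0)$-equilibrium with positions in $[0,R]$ satisfies Lemma 11(c) with the weaker conclusions $Y<1/8$ and $Y>7/8$.

To see this, note that the argument for one comparator uses only the inequalities of its own firms, of the probes reading its output, and of the other swarms feeding those probes. These involve boundedly many positions and have finitely many possible forms. If no $\epsilon_0$ existed, a subsequence of counterexamples of one form would converge. The limit would satisfy these inequalities exactly and violate Lemma 11(c).

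The weaker conclusions imply that the decoded values satisfy every gate. In particular, the input of a PURIFY gate is either at least $1/2$ or at most $1/2$, so one of its outputs is pure.

Finally, apply Lemma 8 with $\epsilon_0$. Normalizing the weights and units changes the tolerance by a polynomial factor. Every $(\rho,\epsilon)$-equilibrium is a $(0.9,\epsilon)$-equilibrium, so any solution of the resulting instance solves the circuit. □

**Remark.** Theorems 12 and 13(b) do not depend on unavailability. Replace each infinite cost by a finite $\bar c\ge\max_\omega a^\omega$. The proof of (6) gives a bound $B$ that is independent of $\bar c$, and this bound is polynomial in the reduction. If $\bar c>B+\max_\omega a^\omega$, a firm with cost $\bar c$ produces nothing at positions up to $B$. By (6), every $(\rho,\epsilon)$-equilibrium of the new game with $\epsilon\le1$ is then one of the original game. Both results thus hold in the two-node model of Shanbhag et al. (2011) with scenario-dependent marginal costs.

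## 6. Contributions and Future Research

We have addressed existence and computation in the stochastic forward game with affine demand and no capacity limits, without a conjectured forward price function.

1. Under a moment condition, some pure profile leaves every firm within about 5.1% of its best-response profit. This figure cannot be improved uniformly in the number of firms. With finitely many scenarios, nonnegative stationary profiles are within 20%.

2. In basic games, the computational obstacle is the number of firms. For fixed $n$ and accuracy, the effort is linear in the number of scenarios. For growing $n$, even a 90% guarantee is PPAD-complete.

Three questions remain. Our lower bounds use very many firms, and we do not know whether $\rho_n$ is optimal for a fixed $n$. We also do not know whether some smaller positive constant can be attained in polynomial time. Finally, generation and transmission limits destroy the structure in Lemma 2, so a guarantee for congested networks would need a different argument.
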